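# A counting proof of the node degree bound on the minimum broadcast time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A message held by some source nodes of a graph is to reach all other nodes, and in each step an informed node may call one neighbour. Ivanova, Haugland and Tvedt bound the number of steps from below by a greedy algorithm that reads only the node degrees. They show that the algorithm solves a natural relaxation exactly, and that its output dominates both a generalised Fibonacci bound and the logarithmic bound. This note derives all of these results from one inequality, obtained by counting the nodes that make a $j$th call. The greedy algorithm meets the count exactly, so no exchange argument is needed.

*Keywords:* Broadcasting; Lower Bounds; Degree Sequences; Double Counting

## 1. Introduction

How quickly a message can spread through a network depends on how many calls the nodes are able to make. In the *minimum broadcast time* (MBT) problem, a set of source nodes holds the message initially. At each of the times $1,2,\ldots$, every informed node may pass it to one neighbour, and the aim is to inform all nodes as early as possible. The problem is hard, which makes easily computed lower bounds valuable.

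Ivanova et al. (2021) obtain such a bound by discarding the edges and keeping only the limit that each degree places on the number of calls. Their main theoretical result is spread over four statements:

- In this relaxation, it is optimal to inform the nodes in order of non-increasing degree (their Lemma 6).
- The resulting algorithm gives a lower bound on the broadcast time (Proposition 7).
- Generalised Fibonacci numbers give another lower bound (Proposition 5).
- The algorithmic bound dominates the Fibonacci bound and the logarithmic bound (Proposition 8).

Three separate arguments support these statements. Optimality of the degree order is shown by swapping two nodes, redistributing their children, and checking the new parent function case by case. The Fibonacci bound comes from an analysis of the leaves of an idealised broadcast forest. Dominance comes from a comparison with a second run of the algorithm, in which all degrees are raised to the maximum.

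The contribution of this note is a shorter proof of all four statements, for any number of sources. It rests on one observation: *a node that has made $j$ calls by time $t$ is allowed at least $j$ calls, and was informed by time $t-j$.* Summing over $j$ bounds the number of informed nodes. Estimating the terms crudely gives the Fibonacci bound, while maximising each term gives the greedy algorithm.

After a review of earlier work, Section 2 fixes the model. Section 3 contains the proofs, which use no external results, and Section 4 concludes.

### 1.1. Literature overview

Slater et al. (1981) show that the decision version of MBT is NP-complete, and solve the problem in trees. It remains NP-complete in cactus graphs (Aminian et al., 2025).

For a single source, bounds of Fibonacci type in terms of the maximum degree go back to Liestman and Peters (1988), Capocelli et al. (1990) and Bermond et al. (1992). Lemma 1 below can be read as a refinement of their recurrences that takes every degree into account. The relaxation, the algorithm and the statements collected in Theorem 4 are due to Ivanova et al. (2021). Theirs is the closest work, and contains the only earlier proof of the full result known to the present author.

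Placing large degrees near the root is also optimal in other problems on trees with a given degree sequence. Examples are minimum Wiener index (Wang, 2008) and minimum radius, for which Rautenbach et al. (2025) likewise appeal to exchange arguments.

Two standard devices are borrowed here. Counting the entries of a sequence that are at least $j$ is the passage to the conjugate partition, familiar from the Gale–Ryser theorem (Gale, 1957; Ryser, 1957). The induction in Lemma 3 follows the "greedy stays ahead" pattern (Kleinberg and Tardos, 2006).

## 2. Network model and definitions

Let $G=(V,E)$ be a connected graph with $n$ nodes and maximum degree $d$, and let $S\subset V$ be a set of $\sigma$ *sources*, where $1\le\sigma<n$. (The trivial case $S=V$ has to be excluded: its broadcast time is 0, whereas the algorithm always performs one iteration.) Logarithms have base 2.

The *capacity* of a node $u$ is $c(u)=\deg_G(u)$ if $u\in S$, and $c(u)=\deg_G(u)-1$ otherwise. For $j\ge1$, put
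$$C_j=\{u\in V: c(u)\ge j\}.$$

**Definition 1.** A *schedule* of length $t\ge0$ consists of node sets $S=V_0\subseteq\cdots\subseteq V_t$ and a map $\pi:V_t\setminus S\to V$ such that, for $k=1,\ldots,t$,

1. $\pi$ maps $V_k\setminus V_{k-1}$ into $V_{k-1}$, and
2. $\pi$ is injective on $V_k\setminus V_{k-1}$.

The schedule is *complete* if $V_t=V$. It *follows the edges* if $\{\pi(v),v\}\in E$ for all $v\in V_t\setminus S$. It is *relaxed* if $|\pi^{-1}(u)|\le c(u)$ for all $u\in V$.

A node $v\in V_k\setminus V_{k-1}$ is said to be informed at time $k$ by its *parent* $\pi(v)$, of which it is a *child*. Sources are informed at time 0.

**Problem 1 (Minimum Broadcast Time).** Find the least length $\tau(G,S)$ of a complete schedule that follows the edges.

**Problem 2 (Node Degree Relaxation).** Find the least length $\rho$ of a complete relaxed schedule.

A schedule that follows the edges is relaxed. Indeed, all children of a node are its neighbours, and an informed non-source has a further neighbour, its parent, which was informed earlier and so is not a child. As $G$ is connected, the non-sources can be informed along edges one at a time. Hence
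$$1\le\rho\le\tau(G,S)\le n-\sigma. \tag{1}$$

## 3. Lower bounds

Every schedule in this section is relaxed. We first bound $\rho$ by formulas, and then determine it exactly.

### 3.1. Analytical lower bounds

Non-sources are naturally grouped by the time at which they are informed. We group them instead by their rank among their siblings.

**Lemma 1.** *Every relaxed schedule of length $t$ satisfies*
$$|V_t|\le\sigma+\sum_{j=1}^{t}|C_j\cap V_{t-j}|. \tag{2}$$

*Proof.* By conditions 1–2, the children of a node $u$ are informed later than $u$ and at distinct times. Number them chronologically. If $u$ has a $j$th child, then that child is informed at least $j$ steps after $u$, so $j\le t$ and $u\in V_{t-j}$. Also $u\in C_j$, since the schedule is relaxed. There are therefore at most $|C_j\cap V_{t-j}|$ nodes that are $j$th children. Every node of $V_t\setminus S$ is a $j$th child for some $j$, and (2) follows. ∎

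The $m$-step Fibonacci numbers are given by $f^m_k=0$ for $k\le0$, $f^m_1=1$, and $f^m_k=\sum_{j=1}^m f^m_{k-j}$ for $k\ge2$. Write $g_t=\sum_{k=1}^t f^{d-1}_k$. Adding the defining equations for $k=1,\ldots,t$ gives
$$g_t=1+\sum_{j=1}^{\min\{t,d\}-1}g_{t-j}\qquad(t\ge1). \tag{3}$$
The *Fibonacci bound* is $\varphi=\min\{t:2\sigma g_t\ge n\}$.

**Proposition 2.** $\rho\ge\max\{\varphi,\lceil\log(n/\sigma)\rceil\}$.

*Proof.* It suffices to show that every relaxed schedule of length $t\ge1$ has $|V_t|\le2^t\sigma$ and $|V_t|\le2\sigma g_t$. The first inequality holds because conditions 1–2 give $|V_k|\le2|V_{k-1}|$.

For the second, let $h=\min\{t,d\}$. Any term of (2) with $j>h$ vanishes, as no capacity exceeds $d$. The term with $j=h$ is at most $\sigma$, because $V_0=S$ and $C_d\subseteq S$. By induction on $t$ and (3),
$$|V_t|\le2\sigma+\sum_{j=1}^{h-1}|V_{t-j}|\le2\sigma\Big(1+\sum_{j=1}^{h-1}g_{t-j}\Big)=2\sigma g_t .$$
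Here all indices $t-j$ lie between $1$ and $t-1$, and the sums are empty in the base case $t=1$. ∎

### 3.2. The combinatorial relaxation

List the nodes as $v_1,\ldots,v_n$, with the sources first and the non-sources following in order of non-increasing degree. In the present notation, the algorithm of Ivanova et al. (2021, Algorithm 2) reads as follows.

**Algorithm 1.** The node degree bound.

> Set $\nu_0\leftarrow\sigma$, and $a_i\leftarrow0$ for $i=1,\ldots,n$. For $t=1,2,\ldots$:
>
> 1. $F_t\leftarrow\{i\le\nu_{t-1}:a_i<c(v_i)\}$.
> 2. $\nu_t\leftarrow\nu_{t-1}+|F_t|$.
> 3. If $\nu_t\ge n$, return $t$.
> 4. $a_i\leftarrow a_i+1$ for each $i\in F_t$.

Let $W_t$ consist of the first $\min\{\nu_t,n\}$ nodes of the list. The set $W_t\setminus W_{t-1}$ has at most $|F_t|$ nodes, so they can be given distinct parents $v_i$ with $i\in F_t$. These parents lie in $W_{t-1}$, and each index $i$ belongs to at most $c(v_i)$ of the sets $F_t$. Thus $W_0\subseteq W_1\subseteq\cdots$ becomes a relaxed schedule, which we call *greedy*.

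**Lemma 3.** *If Algorithm 1 computes $\nu_t$, then every relaxed schedule of length $t$ satisfies $|V_t|\le|W_t|$.*

*Proof.* If $v_i$ first appears in $W_b$, then, for as long as the algorithm runs, $i$ belongs to $F_{b+1},\ldots,F_{b+c(v_i)}$ and to no other $F_k$. Hence $i$ has a $j$th occurrence in $F_1,\ldots,F_t$ if and only if $v_i\in C_j\cap W_{t-j}$. Counting all occurrences gives
$$\nu_t=\sigma+\sum_{k=1}^t|F_k|=\sigma+\sum_{j=1}^{t}|C_j\cap W_{t-j}|. \tag{4}$$

We compare (2) and (4) term by term, using induction on $t$. For $t=0$, we have $V_0=W_0$. Let $t\ge1$, and suppose $|V_k|\le|W_k|$ for all $k<t$. Both $C_j\setminus S$ and $W_k\setminus S$ are initial segments of $v_{\sigma+1},\ldots,v_n$, so one contains the other. Consequently, for $k<t$,
$$|(C_j\cap V_k)\setminus S|\le\min\{|C_j\setminus S|,\,|W_k\setminus S|\}=|(C_j\cap W_k)\setminus S|. \tag{5}$$
Adding $|C_j\cap S|$ to both sides yields $|C_j\cap V_k|\le|C_j\cap W_k|$. By (2) and (4), $|V_t|\le\nu_t$. Since also $|V_t|\le n$, we get $|V_t|\le|W_t|$. ∎

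The full result now follows.

**Theorem 4 (Ivanova et al., 2021).** *Algorithm 1 terminates. Let $\eta$ be its output, and extend the greedy schedule by $W_t=V$ for $t>\eta$.*

*(a) For every $t\ge0$, the maximum of $|V_t|$ over all relaxed schedules of length $t$ is attained by the greedy schedule. In this schedule, each node informed at time $k\ge1$ has a larger index than all nodes informed earlier.*

*(b) The algorithm solves Problem 2, that is, $\eta=\rho$.*

*(c) The output satisfies*
$$\tau(G,S)\ \ge\ \eta\ \ge\ \max\left\{\min\Big\{t:2\sigma\sum_{k=1}^t f^{d-1}_k\ge n\Big\},\ \Big\lceil\log\frac n\sigma\Big\rceil\right\}.$$

*Proof.* If the algorithm reaches iteration $\rho$, then Lemma 3, applied to a complete relaxed schedule of length $\rho$, gives $\nu_\rho\ge n$. So the algorithm terminates, with $\eta\le\rho$. The greedy schedule of length $\eta$ is complete, whence $\rho\le\eta$. This proves (b).

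The maximality in (a) is Lemma 3 for $t\le\eta$, and is trivial for $t>\eta$. The ordering holds because every $W_k$ is an initial segment of the list. Finally, (c) follows from (b), (1) and Proposition 2. ∎

**Remark 5.** Part (a) is Lemma 6 of Ivanova et al. (2021), and part (c) comprises their Propositions 5, 7 and 8. They define $\pi$ on all of $V\setminus S$ even when $V_t\ne V$, which does not affect (a). Restricting such a map to $V_t\setminus S$ gives a relaxed schedule in the present sense. Conversely, a truncated greedy schedule may keep the parent map of the complete one.

**Remark 6.** The counters $a_i$ and the sorting can be dispensed with. Let $s_j$ be the number of sources of degree at least $j$, and $r_j$ the number of non-sources of degree at least $j+1$. By (4) and the equality in (5),
$$\nu_t=\sigma+\sum_{j=1}^{\min\{t,d\}}\big(s_j+\min\{r_j,\ \nu_{t-j}-\sigma\}\big)\qquad(1\le t\le\eta). \tag{6}$$
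If all degrees equal $d$, this reads $\nu_t=2\sigma+\sum_{j=1}^{\min\{t,d\}-1}\nu_{t-j}$. Comparison with (3) gives $\nu_t=2\sigma g_t$. Thus $\eta=\varphi$ in the regular case, as Ivanova et al. (2021) also show.

## 4. Concluding Remarks

The node degree bound and the Fibonacci bound both come from inequality (2). The degree order is optimal because the sets $C_j\setminus S$ are nested, so a single order maximises all terms of (2) at once. No schedule has to be modified at any point. Dominance needs no argument of its own, since the analytical bounds hold for the relaxation that the algorithm solves.

Lemmas 1 and 3 use nothing about the capacities except that they are non-negative integers, listed in non-increasing order on the non-sources. They therefore apply unchanged when the number of calls a node can make is limited by something other than its degree, such as an energy budget.
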